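# THE SHARP DIMENSION OF ROBINSON'S SPLITTING FUNCTION UNDER POWER-TYPE MONOTONICITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F$ and $G$ be monotone operators in $R^n$, with $F^{-1}$ uniformly monotone of power type $p\ge2$ on bounded parts of its graph. We construct examples in which the graph of Robinson's splitting function $\Phi=(I+G\circ F^{-1})^{-1}$ has Hausdorff dimension
$$n+\Big(1-\frac2p\Big)\max_{k=0,\dots,n}\min\Big\{\frac{kp}{2},\,n-k\Big\},$$
and we prove that no larger value is possible. We also find the exact maximum for finite sums with different powers. Finally, for maximal $F$ and $n\ge2$, a modulus of monotonicity of $F^{-1}$ guarantees differentiability of $\Phi$ at almost every interior point of its domain if and only if that modulus is not $o(t^2)$.

AMS Subject Classifications: 47H05, 28A78, 90C33.

Key Words: Monotone operators, inverse sums, Hausdorff dimension, cap coverings, complementarity

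## SIGNIFICANCE AND EXPLANATION

When an equilibrium problem involves a sum of two monotone operators, each solution divides the data between the two terms. Robinson found a condition under which this division is unique and, in the interior of the solvable region, continuous. For sensitivity analysis one would like to differentiate it.

We show that this can fail everywhere under any modulus weaker than the quadratic one. For each power-type modulus we measure the worst possible roughness exactly. It already occurs in nonlinear complementarity problems.

## 1. INTRODUCTION.

Robinson [13] considered monotone operators $F$ and $G$ in $R^n$ with $F^{-1}$ strictly monotone. He showed that each $y\in\operatorname{im}(F+G)$ determines a unique $w=\Phi(y)$ such that $w\in F(x)$ and $y-w\in G(x)$ for some $x$. For maximal operators he proved that $\Phi$ is continuous on $\operatorname{int}\operatorname{im}(F+G)$. He also noted that gradients of convex functions with Lipschitz derivative have *strongly* monotone inverses. We ask how far his continuity theorem can be improved under hypotheses between strict and strong monotonicity.

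We say that $F$ has *order* $p\ge2$ if, on each bounded part of its graph, there is $\mu>0$ with
$$\langle x-x',w-w'\rangle\ge\mu|w-w'|^p .$$
For example, an $\alpha$-Hölder gradient of a convex function on $R^n$ has order $1+1/\alpha$ [15, §3.5].

We allow several summands. Let $F_i$ have order $p_i$ for $i=1,\dots,r$, let $G$ be monotone, and consider
$$w_i\in F_i(x)\quad(1\le i\le r),\qquad y-\sum_i w_i\in G(x).\tag{1.1}$$
Any two such tuples satisfy
$$0\le\langle x-x',w_i-w_i'\rangle\le\langle x-x',y-y'\rangle .\tag{1.2}$$
Hence, as in [13], $y$ determines $\Phi(y):=(w_1,\dots,w_r)$. Put
$$P(\tau):=\sum_{i=1}^r\Big(1-\frac{2\tau}{p_i}\Big)_+,\qquad \Theta_k(\tau):=k(\tau-1)+(n-k)P(\tau).$$
Our main result is that the largest possible Hausdorff dimension of the graph of $\Phi$ is
$$d:=n+\max_{k=0,\dots,n}\ \min_{\tau\ge1}\Theta_k(\tau).\tag{1.3}$$

If all $p_i$ equal $p$, the minimum occurs at $\tau=1$ or $\tau=p/2$, so
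$$d=n+(1-2/p)\max_k\min\{kp/2,\ r(n-k)\}.$$
In Robinson's case $r=1$, this is $3-2/p$ in the plane. In $R^3$ it is $2+p/2$ for $p\le4$ and $5-4/p$ for $p\ge4$.

A maximal monotone operator has an $n$-dimensional Lipschitz graph [12] and is differentiable almost everywhere in its domain [1, 11], but $\Phi$ need not be monotone. The related maps $(F+G)^{-1}\circ F$ are studied in [4, 5], and [5] gives conditions for their continuity. For $r=1$, the Hölder estimate implied by (1.2) bounds the dimension by $2n-n/p$, and Minty's parametrization of $G$ bounds it by $n(p-1)$. We know of no better published bound, and $d$ is smaller than both when $p>2$. The closest geometric work is that of Fu, Pokorný and Rataj [8], who used cap coverings to show that the subdifferential graph of a difference of convex functions has dimension $n$.

Section 2 constructs examples of dimension at least $d$, and Section 3 proves that they are extremal. Section 4 treats differentiability and complementarity problems.

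Below, $\dim$ is Hausdorff dimension, $B$ is the closed unit ball, and $N_L$ is the normal cone operator of $L$. The letters $c$ and $C$ denote positive constants independent of the small scales under discussion.

## 2. EXAMPLES OF ROUGH SPLITTING FUNCTIONS.

We first need Hölder functions with large graphs. The dimension formula in the next lemma is known for Gaussian fields [14]. We repeat the usual energy argument with bounded coefficients in order to control the modulus of continuity.

LEMMA 1: *Let $k\ge1$ and $\beta_1,\dots,\beta_M\in(0,1]$. There is a bounded function $\gamma:R^k\to R^M$ with*
$$|\gamma_l(s)-\gamma_l(s')|\le Ct^{\beta_l}\log^{-2}(2/t)\qquad(|s-s'|\le t\le1),\tag{2.1}$$
*whose graph over every nonempty open set has dimension at least*
$$D:=\min_{\tau\ge1}\Big\{k\tau+\sum_l(1-\tau\beta_l)_+\Big\}.$$

PROOF: Let $\chi$ be Lipschitz, equal to $1$ on $[0,1]^k$ and to $0$ outside $(-1,2)^k$. If $\beta_l=1$, put $\gamma_l=0$. Otherwise put
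$$\gamma_l(s):=\sum_{j\ge0}(j+1)^{-2}2^{-j\beta_l}\sum_{e\in Z^k}X_{lje}\,\chi(2^js-e),$$
where the $X_{lje}$ are independent and uniform on $[0,1]$. Over a distance $t$, the $j$th term varies by at most $C(j+1)^{-2}2^{-j\beta_l}\min\{1,2^jt\}$. Summation gives (2.1).

Fix a unit cube and $0<\varepsilon<1/2$. Let $t=2^{-i}\varepsilon$ with $i\ge0$, and suppose $t/2<|s-s'|_\infty\le t$. Choose $j$ with $4\le2^jt<8$. Some bump of level $j$ equals $1$ at $s$ and $0$ at $s'$. Conditioning on the other coefficients gives
$$\operatorname{Prob}\{|\gamma(s)-\gamma(s')|\le\varepsilon\}\le C\log^{2M}(2/t)\prod_l\min\{1,\varepsilon t^{-\beta_l}\}.$$

Such pairs $(s,s')$ in the cube have measure at most $Ct^k$. Writing $t=\varepsilon^\tau$, we see that $t^k$ times the last product is at most $\varepsilon^D$. It is also at most $t^k$, and hence at most $\varepsilon^{(1-\theta)D}t^{\theta k}$ for $0<\theta<1$.

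Summing over $i$, the expected measure of the pairs whose graph points are within $\varepsilon$ is at most $C_\theta\varepsilon^{(1-\theta)D}$. Thus, almost surely, Lebesgue measure on each lattice cube lifts to a measure on the graph with finite energy of every order below $D$. The energy criterion [10, Th. 8.7], applied to restrictions of these measures, finishes the proof. ∎

Next we make $\gamma$ the normal derivative of a convex function along a subspace. The construction is a conjugate form of the extension formula of Azagra, Le Gruyer and Mudarra [2]. We write $R^n=R^k\times R^m$.

LEMMA 2: *Let $\eta:R^m\to[0,\infty)$ be convex and superlinear, with $\eta(0)=0$ and*
$$\eta(z)+\eta(z')-2\eta\big((z+z')/2\big)\ge\kappa(|z-z'|),$$
*where $\kappa(0)=0$ and $\kappa(t)>0$ for $t>0$. Let $\gamma:R^k\to R^m$ be bounded, with $\eta(\gamma(s)-\gamma(s'))\le|s-s'|^2$. Then there is a $C^1$ convex function on $R^n$ whose gradient $F$ satisfies*
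$$F(4s,0)=(s,\gamma(s))\qquad(s\in R^k).\tag{2.2}$$
*Moreover, whenever $F(x)=(s,z)$ and $F(x')=(s',z')$,*
$$\langle x-x',F(x)-F(x')\rangle\ge|s-s'|^2+2\kappa(|z-z'|).\tag{2.3}$$

PROOF: Define
$$u(s,z):=\sup_{a\in R^k}\{2|s|^2-|s-a|^2+\eta(z-\gamma(a))\}.$$
This function is finite, convex and superlinear. For $w=(s,z)$ and $w'=(s',z')$, the inequality
$$u(w)+u(w')-2u\big((w+w')/2\big)\ge\tfrac12|s-s'|^2+\kappa(|z-z'|)$$
holds for each function under the supremum, and therefore for $u$. Thus the conjugate $u^*$ is finite and $C^1$. Put $F=\nabla u^*=(\partial u)^{-1}$.

If $x\in\partial u(w)$ and $x'\in\partial u(w')$, the left side above is at most $\frac12\langle x-x',w-w'\rangle$. This gives (2.3). At $(s,\gamma(s))$ the supremum is attained at $a=s$, and the corresponding function has subgradient $(4s,0)$ there. This gives (2.2). ∎

THEOREM 3: *Let $n\ge2$ and $p_1,\dots,p_r\ge2$. There are gradients $F_i$ of $C^1$ convex functions, of orders $p_i$, and a subspace $L$ with the following property. For $G=N_L$, the function $\Phi$ is defined on all of $R^n$, and its graph over every nonempty open set has dimension at least $d$.*

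PROOF: The minima of $\Theta_0$ and $\Theta_n$ are zero, so the maximum in (1.3) is attained at some $k$ with $1\le k\le n-1$. Put $m=n-k$. Apply Lemma 1 with each exponent $2/p_i$ repeated $m$ times, obtaining $\gamma=(\gamma^1,\dots,\gamma^r)$. After multiplying by a small constant, we have $|\gamma^i(s)-\gamma^i(s')|^{p_i}\le|s-s'|^2$ for all $s,s'$.

By Clarkson's inequality, Lemma 2 applies to $\gamma^i$ with $\eta(z)=|z|^{p_i}$ and $\kappa(t)=2^{1-p_i}t^{p_i}$. The resulting $F_i$ has order $p_i$ by (2.3).

Take $L=R^k\times\{0\}$. For $y=(rs,y'')$, the point $x=(4s,0)$ satisfies (1.1) with $w_i=(s,\gamma^i(s))$. Hence the graph of $\Phi$ is an injective linear image of $\operatorname{graph}\gamma\times R^m$. By the product inequality [10, Th. 8.10], its dimension over any nonempty open set is at least
$$m+\min_{\tau\ge1}\{k\tau+mP(\tau)\}=d.\qquad ∎$$

For $n=1$ we have $d=1$, which is attained by $F_i=I$ and $G=0$.

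In Theorem 3 the rough function is built into $F$, while $G$ is very simple. The next example shows that $F$ can instead be a fixed, coordinatewise operator.

For $p>2$ put $\rho=2^{2-p}$. Let $\phi$ be the Cantor function of the symmetric Cantor set in $[0,1]$ with contraction ratio $\rho/2$, extended by constants to $R$. It is nondecreasing and Hölder of exponent $1/(p-1)$. Therefore
$$F(x):=(\phi(x_1),\dots,\phi(x_n))\tag{2.4}$$
has order $p$.

THEOREM 4: *Let $n\ge2$, $r=1$ and $p>2$, and define $F$ by (2.4). There is a closed proper convex function $g$ such that, for $G=\partial g$, the function $\Phi$ is defined on all of $R^n$ and its graph has dimension at least $d$.*

PROOF: We build $g^*$ with one crease for each gap of the Cantor set. The creases follow finer and finer approximations to a rough function, chosen so that their curvatures nearly cancel.

Let $D_j$ consist of the $2^j$ odd multiples of $2^{-j-1}$ in $(0,1)$, and let $t$ range over $\bigcup_{j\ge0}D_j$. For $t\in D_j$, the gap on which $\phi=t$ has length $a_t=(1-\rho)\rho^j2^{-j}$. Since the Cantor set is null,
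$$\phi\Big(\sum_{t<\omega}a_t\Big)=\omega\qquad(0\le\omega\le1).\tag{2.5}$$

Choose $k$, $m$ and $\gamma:R^k\to R^m$ as in the preceding proof. Let $\gamma^{(j)}$ be a mollification of $\gamma$ at scale $2^{-jp/2}$. By (2.1),
$$\|\gamma-\gamma^{(j)}\|_\infty\le \frac{C2^{-j}}{(j+1)^2},\qquad \|\nabla^2\gamma^{(j)}\|_\infty\le \frac{C2^{j(p-1)}}{(j+1)^2}.\tag{2.6}$$
Put
$$\psi^{(j)}:=\frac{\gamma^{(j)}-\rho\gamma^{(j+1)}}{1-\rho}.$$
For $t\in D_j$ put $\ell_t=C_02^{-j}(j+1)^{-2}$, with $C_0$ so large that $\|\gamma-\psi^{(j)}\|_\infty\le\ell_t/2$ for all $j$. The function $J(\omega):=\sum_{t<\omega}\ell_t$ is bounded and nondecreasing. For $1\le l\le m$ define
$$b_{tl}(s):=J(t)+\ell_t/2+\psi^{(j)}_l(s).$$
Then
$$J(t)\le b_{tl}(s)-\gamma_l(s)\le J(t)+\ell_t.\tag{2.7}$$

Fix $\omega\in[0,1]$. Let $\lambda_j=2^{-j}\#\{t\in D_j:t<\omega\}$ and $\lambda_{-1}=0$. Since $|\lambda_j-\omega|\le2^{-j-1}$ for $j\ge0$, we have $|\lambda_j-\lambda_{j-1}|\le2^{1-j}$. Up to an additive constant, $\sum_{t<\omega}a_tb_{tl}$ equals
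$$\sum_{j\ge0}\lambda_j\big(\rho^j\gamma_l^{(j)}-\rho^{j+1}\gamma_l^{(j+1)}\big)=\sum_{j\ge0}(\lambda_j-\lambda_{j-1})\rho^j\gamma_l^{(j)}.$$
By (2.6), the Hessian of the $j$th term on the right has norm at most $C(j+1)^{-2}$. The sum is therefore $C^2$, with Hessian bounded independently of $\omega$.

It follows that for a sufficiently large $\Lambda$, all the functions
$$v_w(s,z):=\Lambda|s|^2+\sum_{l=1}^m\ \sum_{t<w_l}a_t\big(z_l-b_{tl}(s)\big),\qquad w\in[0,1]^m,$$
are convex. Their supremum $v$ is finite. Put $g=v^*$, so that $G=(\partial v)^{-1}$. Since $g$ is superlinear and $F$ is the gradient of a Lipschitz convex function, $F+G$ is onto.

Now fix $s$ and $w$, and put $z=\gamma(s)+J(w)$, with $J$ acting coordinatewise. By (2.7), $z_l-b_{tl}(s)$ is nonnegative for $t<w_l$ and nonpositive for $t\ge w_l$. Hence $v_w$ attains the supremum at $(s,z)$, and $x:=\nabla v_w(s,z)$ satisfies $(s,z)\in G(x)$. By (2.5), the last $m$ coordinates of $F(x)$ are $w$. Consequently a linear image of the graph of $\Phi$ contains
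$$\{(s,\gamma(s)+J(w),w):s\in R^k,\ w\in[0,1]^m\}.$$

The monotone function $J$ is differentiable almost everywhere, so its restriction to some compact set $W$ of positive measure is Lipschitz [7, 3.1.8]. Subtracting $J(w)$ maps part of the displayed set in a Lipschitz manner onto $\operatorname{graph}\gamma\times W^m$. This product has dimension at least $d$. ∎

For the classical middle-thirds function in the plane, $d=3-2\log2/\log6\approx2.226$.

Both examples use subdifferentials, and both are rough in fixed directions. We show next that nothing is gained by allowing arbitrary monotone operators.

## 3. OPTIMALITY OF THE EXAMPLES.

Our tool is an analogue, for monotone graphs, of the cap coverings of Ewald, Larman and Rogers [6] and of Bárány and Larman [3]. We borrow their method of selecting disjoint Macbeath regions. Since a monotone operator need not have a potential, we define the regions by means of measures.

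Fix a maximal monotone graph. By Minty's theorem [12], each $z\in R^n$ equals $x+u$ for exactly one pair $(x,u)$ in that graph. Put
$$q(z,z'):=\langle x-x',u-u'\rangle\in[0,|z-z'|^2/4].$$
In this section a *measure* is a finitely supported probability measure, and $[z]$ is the unit mass at $z$. Define
$$V(\nu):=\tfrac12\iint q\,d\nu\,d\nu,\qquad Z(\nu):=\Big\{\int f(z)\,z\,d\nu(z):\ |f|\le1,\ \int f\,d\nu=0\Big\}.$$
Since $q\ge0$, for any $\lambda>0$,
$$\nu\le\lambda\nu'\quad\Longrightarrow\quad V(\nu)\le\lambda^2V(\nu')\ \text{ and }\ Z(\nu)\subset\lambda Z(\nu').\tag{3.1}$$

With bars denoting means, expansion gives
$$\iint q\,d\nu\,d\nu'=V(\nu)+V(\nu')+\langle\bar x-\bar x',\bar u-\bar u'\rangle.$$
If $\nu$ and $\nu'$ have the same barycenter, the last term is $-|\bar x-\bar x'|^2$, so
$$\iint q\,d\nu\,d\nu'\le V(\nu)+V(\nu').\tag{3.2}$$
In particular, $V$ is convex on the measures with a given barycenter.

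PROPOSITION 5: *Let $\varrho>0$ and $0<h\le1$. There are finitely many sets $S_i$, and symmetric convex sets $K_i\supset\sqrt h\,B$, with the following properties. The constant $C$ depends only on $n$ and $\varrho$.*

*(a) $\sum_i\operatorname{vol}K_i\le C$.*

*(b) $S_i$ lies in a translate of $CK_i$, and $q\le Ch$ on $S_i\times S_i$.*

*(c) For each measure $\nu$ on $\varrho B$ with $V(\nu)\le h$, there is $i$ such that $Z(\nu)\subset CK_i$ and $S_i$ contains every atom of $\nu$ of mass at least $1/2$.*

PROOF: All measures in this proof are supported in $(\varrho+1)B$. For $z\in\varrho B$, let $K(z)$ be the union of the sets $Z(\nu)$ over measures with barycenter $z$ and $V(\nu)\le h$.

The set $K(z)$ is symmetric, and it is convex by the convexity of $V$. The measures $\frac12([z+e]+[z-e])$ show that it contains $\sqrt h\,B$. If $e\in K(z)$ is represented by $f$ and $\nu$, then $(1\pm f)\nu$ are measures with barycenters $z\pm e$ and average $\nu$. We call them *witnesses* for $e$. Their existence shows that $z+K(z)\subset(\varrho+1)B$.

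Choose a maximal family of points $z_i\in\varrho B$ for which the sets $z_i+\frac12K(z_i)$ are disjoint, and put $K_i=K(z_i)$. Comparison of volumes shows that the family is finite and proves (a). Let $S_i$ consist of the points that carry mass at least $1/6$ in some measure $\nu'$ with barycenter $z_i$ and $V(\nu')\le29h$.

For such a $\nu'$, the measure $\frac1{29}\nu'+\frac{28}{29}[z_i]$ has $V\le h$. Thus (3.1) gives
$$Z(\nu')\subset29K_i.\tag{3.3}$$
If $\nu'\{z\}\ge1/6$, the signed measure $\frac16([z]-\nu')$ is dominated in absolute value by $\nu'$. Hence $z-z_i\in6Z(\nu')\subset174K_i$. For two points of $S_i$, (3.2) gives $q/36\le58h$. This proves (b).

For (c), let $z$ be the barycenter of $\nu$. By maximality, $z+e/2=z_i+e'/2$ for some $i$, $e\in K(z)$ and $e'\in K_i$. Let $\alpha_\pm$ and $\beta_\pm$ be witnesses for $e$ and $e'$. By convexity, $\frac12\nu+\frac14(\alpha_++\alpha_-)$ has $V\le h$. So by (3.1), both
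$$\nu_1:=\tfrac12(\nu+\alpha_+)\qquad\text{and}\qquad\nu_2:=\tfrac34\beta_++\tfrac14\beta_-$$
have $V\le4h$. They have the same barycenter, so their average also has $V\le4h$.

Finally, $\nu':=\frac23\nu_1+\frac13\beta_-$ has barycenter $z_i$ and satisfies
$$\tfrac13\nu\le\nu'\le\tfrac83\cdot\tfrac12(\nu_1+\nu_2).$$
Hence $V(\nu')\le256h/9<29h$. The atoms of $\nu$ of mass at least $1/2$ therefore lie in $S_i$, and $Z(\nu)\subset87K_i$ by (3.1) and (3.3). ∎

We can now prove the upper bound. It does not require maximality.

THEOREM 6: *Let $G$ be monotone and let $F_i$ have order $p_i\ge2$. Let $\Gamma$ be a bounded set of tuples $\xi=(x,y,w_1,\dots,w_r)$ satisfying (1.1). For $0<\delta<1/2$, the corresponding part of the graph of $\Phi$ can be covered by $C\delta^{-d}\log(1/\delta)$ sets of diameter at most $C\delta$. Consequently the whole graph has dimension at most $d$.*

PROOF: We classify tuples by the number of directions in which a region of size parameter $h$ has width $\delta$. Many such directions make the covering in Proposition 5 efficient. Few such directions restrict the variation of $\Phi$. We prove these two statements and then balance them.

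Put $Q(\xi,\xi')=\langle x-x',y-y'\rangle$. By (1.2),
$$|w_i-w_i'|\le C\,Q(\xi,\xi')^{1/p_i}.\tag{3.4}$$
Set $w_0=0$. For each $a=0,\dots,r$, the pairs $(x,y+w_a)$ form a monotone set. Extend it to a maximal monotone graph, with associated functions $q_a$ and $V_a$. Put $\zeta_a(\xi)=x+y+w_a$. Then
$$Q(\xi,\xi')\le q_a(\zeta_a(\xi),\zeta_a(\xi'))\le2Q(\xi,\xi').\tag{3.5}$$

Choose $\varrho$ so that every $\zeta_a(\Gamma)$ lies in $\varrho B$. For $0\le k\le n$, let $A_k(h)$ consist of those $\xi\in\Gamma$ for which there are an index $a$ and a measure $\nu$ on $\varrho B$ such that
$$\nu\{\zeta_a(\xi)\}\ge\tfrac12,\qquad V_a(\nu)\le h,$$
and $Z(\nu)$ contains an $(n-k)$-dimensional disc of radius $\delta$ centered at $0$. These sets increase with $h$, and $A_n(h)=\Gamma$. Put $A_{-1}(h)=\emptyset$. From now on $h=\delta^{2\tau}$ with $\tau\ge1$.

*Step 1. The set $A_k(h)$ is covered by $C\delta^{-n}(\delta/\sqrt h)^k$ sets $S\subset\Gamma$, on each of which $Q\le C_1h$ and some $\zeta_a$ varies by at most $\delta$.*

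Apply Proposition 5 for each $a$. By (c), we need only those $S_i$ for which $K_i$ contains an $(n-k)$-dimensional disc of radius $c\delta$. Such a $K_i$ is convex and also contains $\sqrt h\,B$. Hence $C(\delta/\sqrt h)^k$ translates of $K_i$ cover $\delta B$, and (b) gives
$$\operatorname{vol}(\operatorname{conv}S_i+\delta B)\le C(\delta/\sqrt h)^k\operatorname{vol}K_i.$$
So $S_i$ meets at most $C\delta^{-n}(\delta/\sqrt h)^k\operatorname{vol}K_i$ cubes of a grid whose cubes have diameter $\delta$. Take inverse images of these intersections under $\zeta_a$, and use (a), (b) and (3.5). We may assume $C_1\ge1$.

*Step 2. Let $0\le l\le n$. Suppose that $Q\le C_1h$ on $S\times S$ and that $S$ contains some $\xi\notin A_{l-1}(h/2)$. Then each $\zeta_a(S)$ lies within $C\delta$ of an affine subspace of dimension $n-l$.*

We may assume $l\ge1$. Put $z=\zeta_a(\xi)$. There are $e_1,\dots,e_n\in\zeta_a(S)-z$ such that every element of this set is a combination of them with coefficients in $[-2,2]$. Indeed, choose from the set a basis of its span whose absolute determinant is at least half the supremum, apply Cramer's rule, and fill out the list with zeros. If $U$ is the matrix with columns $e_j$, then
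$$\zeta_a(S)-z\subset2\sqrt n\,UB.$$

Put $t=1/(4nC_1)$ and
$$\nu=(1-nt)[z]+t\sum_j[z+e_j].$$
Then $\nu\{z\}\ge1/2$, and (3.5) gives $V_a(\nu)\le2ntC_1h=h/2$. The signed measures $t\sum_j\theta_j([z+e_j]-[z])$ with $|\theta_j|\le1$ show that $Z(\nu)\supset tUB$. Since $\xi\notin A_{l-1}(h/2)$, the ellipsoid $UB$ has at most $n-l$ semiaxes of length at least $\delta/t$. This proves the assertion.

*Step 3. The part of the graph corresponding to $A_k(h)\setminus A_{l-1}(h/2)$ is covered by*
$$C\delta^{-n-k(\tau-1)-(n-l)P(\tau)}\tag{3.6}$$
*sets of diameter at most $C\delta$.*

Take a set $S$ from Step 1 that meets this difference, so that Step 2 applies. Suppose that one of $\zeta_0,\zeta_i$ varies by at most $\delta$ on a subset of $S$. Since $\zeta_i-\zeta_0=w_i$, (3.4) shows that the other varies there by at most $C(\delta+h^{1/p_i})$. By Step 2, we can divide that subset into
$$C(1+h^{1/p_i}/\delta)^{n-l}\le C\delta^{-(n-l)(1-2\tau/p_i)_+}$$
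pieces on which both vary by at most $\delta$.

Do this once for each $i=1,\dots,r$, starting with $i=a$ if the index $a$ from Step 1 is nonzero. On each final piece, every $\zeta_i$ varies by at most $\delta$. Thus each $w_i$ varies by at most $2\delta$. Also $|y-y'|\le|\zeta_0(\xi)-\zeta_0(\xi')|\le\delta$, because $Q\ge0$. Multiplying the counts gives (3.6).

*Step 4. Choice of $h$.*

Let $\tau_k\ge1$ minimize $\Theta_k$, and put $H_k=\delta^{2\tau_k}$. Given $\xi\in\Gamma$, let $k\ge0$ be the least index with $\xi\in A_k(H_k)$.

If $\xi\notin A_{k-1}(H_k)$, it belongs to the set in Step 3 with $l=k$ and $h=H_k$. For that set the count is $C\delta^{-n-\Theta_k(\tau_k)}\le C\delta^{-d}$.

Otherwise $k\ge1$ and $\xi\in A_{k-1}(H_k)\setminus A_{k-1}(H_{k-1})$. Hence
$$\xi\in A_{k-1}(h)\setminus A_{k-1}(h/2)$$
for some $h=2^{-j}H_k>H_{k-1}$ with $j\ge0$. There are $O(\log(1/\delta))$ such values of $h$, each with $\tau_k\le\tau\le\tau_{k-1}$. For each, Step 3 gives the count $C\delta^{-n-E(\tau)}$, where
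$$E(\tau)=(k-1)(\tau-1)+(n-k)P(\tau).$$
The function $E$ is convex, and it lies below both $\Theta_k$ and $\Theta_{k-1}$. Therefore
$$E(\tau)\le\max\{\Theta_k(\tau_k),\Theta_{k-1}(\tau_{k-1})\}\le d-n.$$

Adding the counts proves the covering estimate. The whole graph is a countable union of parts of this kind, so its dimension is at most $d$. ∎

Thus the graphs in Theorems 3 and 4 have dimension exactly $d$. We do not determine their $d$-dimensional measure, or whether the logarithm in Theorem 6 is needed.

## 4. APPLICATION TO DIFFERENTIABILITY AND COMPLEMENTARITY PROBLEMS.

We return to $r=1$ and allow an arbitrary modulus. For a nondecreasing function $\sigma:(0,1]\to(0,\infty)$, let $\mathcal F_\sigma$ be the class of maximal monotone operators whose graphs satisfy
$$\langle x-x',w-w'\rangle\ge\sigma(\min\{1,|w-w'|\})\qquad(w\ne w').$$
Each of these operators satisfies Robinson's hypothesis.

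THEOREM 7: *Let $n\ge2$.*

*(a) If $\limsup_{t\downarrow0}\sigma(t)/t^2>0$, then for every $F\in\mathcal F_\sigma$ and every monotone $G$, the function $\Phi$ is differentiable almost everywhere in $\operatorname{int}\operatorname{im}(F+G)$.*

*(b) If $\sigma(t)=o(t^2)$, there are a gradient $F\in\mathcal F_\sigma$ and a hyperplane $L$ such that, for $G=N_L$, the function $\Phi$ is defined on all of $R^n$ and is nowhere differentiable.*

PROOF: For (a), the domain of $F$ is open and convex [13, §2]. Being maximal and single-valued, $F$ is continuous there. Choose $t_j\downarrow0$ with $\sigma(t_j)\ge ct_j^2$.

Traverse a segment $[x,x']$ in the domain, stopping each time $F$ has moved a distance $t_j$ from its value at the previous stop. Each completed step has length at least $ct_j$, so
$$|F(x)-F(x')|\le|x-x'|/c+t_j.$$
Thus $F$ is Lipschitz.

By Mignot's theorem [11], a maximal monotone extension of $(F+G)^{-1}$ is single-valued and differentiable at almost every point of its domain. At each such point $y\in\operatorname{int}\operatorname{im}(F+G)$ we have $\Phi(y')-\Phi(y)=O(|y'-y|)$. Stepanov's theorem [7, 3.1.9] says that a function is differentiable at almost every point with this property. This proves (a).

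For (b), put
$$\epsilon(t):=\sup\{\sigma(\theta)/\theta^2:0<\theta\le\min(t,1)\}.$$
This function is positive, bounded and nondecreasing, and it tends to $0$ as $t\downarrow0$. Define an even convex function $\eta$ on $R$ by integrating $\eta''(z)=\epsilon(8|z|)$ twice from $0$. It is superlinear, and $\eta(z)=o(z^2)$ at $0$.

Two points at distance $t$, with midpoint $z_0\ge0$, have second difference
$$\int_{-t/2}^{t/2}(t/2-|\theta|)\,\eta''(z_0+\theta)\,d\theta\ \ge\ t^2\epsilon(2t)/32=:\kappa(t),$$
as one sees by retaining only $t/4\le\theta\le t/2$. By symmetry the same bound holds for $z_0<0$.

Choose positive integers $N_j$, $j\ge1$, such that $N_{j+1}\ge2N_j$ and $\eta((j+4)t)\le t^2$ for $0\le t\le1/N_j$. For $s\in R^{n-1}$ put
$$\gamma(s):=\sum_{j\ge1}N_j^{-1}\cos(N_js_1).$$
If $1/N_{j+1}\le|s-s'|\le1/N_j$, then $|\gamma(s)-\gamma(s')|\le(j+4)|s-s'|$. For $|s-s'|\ge1/N_1$ we use the bound $4/N_1$. In both cases $\eta(\gamma(s)-\gamma(s'))\le|s-s'|^2$, so Lemma 2 supplies a gradient $F$.

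Let $t=|F(x)-F(x')|>0$. One of the two increments on the right of (2.3) is at least $t/2$, so
$$\langle x-x',F(x)-F(x')\rangle\ge ct^2\epsilon(t)\ge c\,\sigma(\min\{1,t\}).$$
Replacing $F(x)$ by $F(cx)$ gives an element of $\mathcal F_\sigma$. For $L=R^{n-1}\times\{0\}$, (2.2) yields $\Phi(s,y_n)=(s,\gamma(s))$.

If a continuous lacunary series $\sum a_j\cos N_jt$ is differentiable at even one point, then $a_jN_j\to0$ [9, §V.1]. Here $a_jN_j=1$, so $\Phi$ is nowhere differentiable. ∎

In Robinson's linear generalized equation $0\in Ax+a+M(x)$, with $A$ positive semidefinite and $M$ monotone, the operator $F$ is the symmetric part $S$ of $A$. It has a quadratic modulus. By Theorems 6 and 7, the map $a\mapsto Sx$ has a graph of dimension at most $n$ and is differentiable at almost every interior point of its domain.

Nonlinear complementarity problems behave differently. Taking $G=N_{R^n_+}$ gives the problem
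$$x\ge0,\qquad F(x)-y\ge0,\qquad\langle x,F(x)-y\rangle=0,\tag{4.1}$$
and $\Phi(y)$ is the common value of $F$ on its solutions.

COROLLARY 8: *Let $n\ge2$. For each $p\ge2$, there is a gradient $F$ of order $p$ such that (4.1) is solvable on a nonempty open set over which the graph of $\Phi$ has dimension $d$. For each $\sigma(t)=o(t^2)$ as above, there is a gradient $F\in\mathcal F_\sigma$ such that (4.1) is solvable on a nonempty open set on which $\Phi$ is nowhere differentiable.*

PROOF: Use the operator from Theorem 3 with $r=1$, or the one from Theorem 7(b). In either case $F(\lambda s,0)=(s,\gamma(s))$ for some $\lambda>0$ and a bounded $\gamma$.

Let $y=(s,y'')$, where every coordinate of $s$ is positive and every coordinate of $y''$ is less than $-\|\gamma\|_\infty$. Then $x=(\lambda s,0)$ solves (4.1). On this open set $\Phi$ is therefore the function constructed in the corresponding theorem. Theorem 6 supplies the upper bound on the dimension. ∎
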